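# THE COST OF FINDING A DESCENT DIRECTION FROM STRICT LOWER SUBGRADIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the number of steps in the algorithm of Xu, Rubinov and Glover for finding a descent direction of a boundedly strictly lower subdifferentiable function on $\mathbb R^n$. Let $\kappa$ be the ratio of the bound on the strict lower subgradients to their least norm. The classical estimate is $\kappa^2$. We prove that its exponent can be lowered in every fixed dimension, but only by an amount exponentially small in $n$. In the worst case over functions and admissible choices of subgradients, the exponent is $2-2^{-\Theta(n)}$. Consequently, the dimension needed to attain $\kappa^2$ up to a power of $\log\kappa$ is of order $\log\log\kappa$. The lower bounds hold for convex polyhedral functions.

## 1. Introduction

This paper concerns the cost of finding a descent direction from strict lower subgradients. Lower subdifferentiability goes back to Plastria [10]. Xu, Rubinov and Glover [13] studied its strict form and based a minimization method on a bounded part $\partial_M^-f(x)$ of the strict lower subdifferential. Their inner loop stores all the subgradients found so far and tests the negative of the shortest vector in their convex hull. If the test fails, it adds any subgradient making an acute angle with the tested direction. A compactness argument shows that the loop is finite when $x$ is not a minimizer [13, Proposition 5.1]. We ask how long it can be in $\mathbb R^n$.

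Suppose that the elements of $\partial_M^-f(x)$ have norm at least $M/\kappa$, and let $N_n(\kappa)$ be the largest possible number of steps. Related loops occur in bundle methods [12], [5, Chapter IX], in variants of von Neumann's algorithm [9] and in online maximum margin classification. The argument of Novikoff [8], used for maximum margin algorithms by Li and Long [7], gives $N_n(\kappa)\le\kappa^2$. Orthonormal vectors show that this is sharp when $n$ is about $\kappa^2$. The related lower bounds in [11] likewise use a dimension proportional to the number of steps. The recent estimates of Ho-Nguyen, Kılınç-Karzan, Nguyen and Shen [6] are dimension-free, and are the same whether the old vectors are stored or aggregated. A packing argument gives order $\kappa^{n-1}$, which improves on $\kappa^2$ only in the plane. We know of no earlier result deciding, for large fixed $n$, whether storing all the vectors lowers the exponent.

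Here we show that it always does, and that the gain decays exponentially with the dimension. For $n\ge2$, $\kappa\ge5$ and $K=\lfloor n/20\rfloor$, we prove

$$
\frac{11^{-n}}{50}\,\kappa^{\,2-(K+1)2^{-K}}\ \le\ N_n(\kappa)\ \le\ \bigl(15n^3\log_2(n\kappa)\bigr)^{n+1}\kappa^{\,2-2^{2-n}}. \tag{1}
$$

It follows that the dimension needed to attain $\kappa^2$, up to a power of $\log\kappa$, is of order $\log\log\kappa$. We also show that $N_2(\kappa)$ has order $\kappa$, whereas $N_4(\kappa)$ has order at least $\kappa^{6/5}$. We do not determine the exact exponent for $n\ge3$. The lower bounds use the freedom of choice left by the algorithm, and make no claim about particular selection rules.

Section 2 describes the algorithm and a way of constructing its runs. The two halves of (1) are proved in Sections 3 and 4. Section 5 gives consequences involving the dimension and the optimality gap.

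## 2. The descent direction algorithm - basic properties

We write $[x,y]$ for the inner product, $\|\cdot\|$ for the Euclidean norm and $\operatorname{co}$ for the convex hull. For $c\ne0$ put $\hat c=c/\|c\|$. If $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is finite at $x$ and $M>0$, let

$$
\partial_M^-f(x)=\{v:\ \|v\|\le M,\ \ [v,y-x]\le f(y)-f(x)\ \text{ whenever } f(y)\le f(x)\}.
$$

This set is compact and convex. When it is nonempty, $f$ is *boundedly strictly lower subdifferentiable* at $x$. The following is Algorithm 5.1 of [13].

ALGORITHM 2.1.

Step 1. *Choose a nonempty compact convex set $\mathscr A_0\subseteq\partial_M^-f(x)$ and put $k=0$.*

Step 2. *Let $-h_k$ be the shortest vector of $\mathscr A_k$. Stop if $h_k$ is a descent direction of $f$ at $x$.*

Step 3. *Choose $a_k\in\partial_M^-f(x)$ with $[h_k,a_k]\ge0$. Put $\mathscr A_{k+1}=\operatorname{co}(\mathscr A_k\cup\{a_k\})$, increase $k$ by one and return to Step 2.*

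In [13] the inequality in Step 3 is strict. Our upper bounds allow equality and our examples satisfy the strict inequality, so the distinction does not affect the results.

For $\kappa\ge1$, let $N_n(\kappa)$ be the supremum of the number of executions of Step 3. The supremum is over all $f,x,M$ such that $\|v\|\ge M/\kappa$ on $\partial_M^-f(x)$, and over all choices in Steps 1 and 3. It is nondecreasing in $\kappa$, and also in $n$, since dummy variables can be added. After rescaling $f$ we may take $M=1$.

Consider a run with $N$ executions of Step 3. Put

$$
w_k=-h_k/\|h_k\|^2,\qquad \tau_k=\|w_k\|^2\in[1,\kappa^2]\qquad(0\le k\le N),
$$

and $w_{-1}=0$, $\tau_{-1}=0$. Steps 2 and 3 give

$$
[a,w_k]\ge1\quad(a\in\mathscr A_k),\qquad [a_k,w_k]\le0\quad(0\le k<N). \tag{2}
$$

PROPOSITION 2.1. *If $-1\le s<t\le N$, then $1\le\|w_t-w_s\|^2\le\tau_t-\tau_s$.*

PROOF. The case $s=-1$ is clear. Otherwise both $a_s$ and $w_s/\tau_s$ belong to $\mathscr A_t$. By (2), $[a_s,w_t-w_s]\ge1$ and $[w_s,w_t]\ge\tau_s$. These give the two inequalities. ∎

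The classical bound $N\le\kappa^2$ follows by summation.

To construct long runs we use the following notion. A *track of length $N$ and size $r$* in $\mathbb R^m$ is a list of pairs $(g_k,x_k)$, $1\le k\le N$, with $\|g_k\|\le1$, which satisfies these conditions with $x_0=0$:

(a) $[g_k,x_k-x_{k-1}]\ge1$ for all $k$;

(b) $[g_k,x_l-x_k]\ge0$ for $k\le l$;

(c) each $x_l$ can be written as $\sum_{k\le l}\lambda_kg_k$, where $\lambda_k\ge0$, $\sum\lambda_k\le r$, and $\lambda_k=0$ unless $[g_k,x_l-x_k]=0$.

We call the $g_k$ the *normals* and the $x_k$ the *points*. Note that $\|x_l\|\le r$ and $r\ge1$. If a list satisfies (a)–(c) with $\|g_k\|\le G$, then the pairs $(g_k/G,Gx_k)$ form a track of size $G^2r$. We call this *rescaling by $G$*.

PROPOSITION 2.2. *Suppose that $\mathbb R^m$ contains a track of length $N$ and size $r$, and let $\kappa\ge5r$. Then $N_{m+1}(\kappa)\ge N$. The run can be realized with a convex polyhedral $1$-Lipschitz function, with $M=1$, and with $\|a_k\|=1$ and $[h_k,a_k]>0$ in every execution of Step 3.*

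PROOF. Replacing $g_k$ by $\hat g_k$ preserves (a)–(c), so assume $\|g_k\|=1$. Put $R=4r$. By the intermediate value theorem there is $\beta_k\in[-1,1]$ such that

$$
\sigma_k-R\beta_k=2[g_k,x_k],\qquad\text{where }\sigma_k=\sqrt{1+\beta_k^2}.
$$

In $\mathbb R^{m+1}$ define

$$
a_*=(0,1/R),\qquad a_{k-1}=(g_k,\beta_k)/\sigma_k,\qquad w_l=(2x_l,R).
$$

Then $[a_*,w_l]=1$ and

$$
[a_{k-1},w_l]=1+2[g_k,x_l-x_k]/\sigma_k.
$$

The last expression is at least $1$ for $l\ge k$, and is negative for $l=k-1$. With the coefficients from (c),

$$
w_l=\sum_{k\le l}2\lambda_k\sigma_ka_{k-1}+R\Bigl(R-2\sum_{k\le l}\lambda_k\beta_k\Bigr)a_*.
$$

Thus $w_l$ is a nonnegative combination of vectors $a$ with $[a,w_l]=1$, and its coefficients sum to $\|w_l\|^2$. Hence $w_l/\|w_l\|^2$ belongs to $\operatorname{co}\{a_*,a_0,\dots,a_{l-1}\}$. It is the shortest vector of this set, because $[\cdot,w_l]\ge1$ there.

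Now take

$$
f(y)=\max\{-1/\kappa,\ [a_*,y],\ [a_0,y],\dots,[a_{N-1},y]\},\qquad x=0,\qquad \mathscr A_0=\{a_*\}.
$$

All the vectors $a_*,a_k$ belong to $\partial_1^-f(0)$. The directions $h_k=-w_k/\|w_k\|^2$, $k<N$, satisfy $f(th_k)\ge t[a_k,h_k]>0$ for $t>0$. So the algorithm can select $a_0,\dots,a_{N-1}$ in turn.

Finally, $\|w_N\|\le5r\le\kappa$. The point $x^*=-w_N/\kappa$ therefore has norm at most $1$, and $f(x^*)=-1/\kappa=\min f$. Every $v\in\partial_1^-f(0)$ satisfies $[v,x^*]\le-1/\kappa$, so $\|v\|\ge1/\kappa$. ∎

PROPOSITION 2.3. *For $\kappa\ge1$ we have $\lfloor\kappa/5\rfloor\le N_2(\kappa)\le2\pi\kappa$.*

PROOF. The pairs $(1,k)$, $1\le k\le r$, form a track of size $r$ in $\mathbb R$. This gives the lower bound. For $k<l$, (2) gives $[a_k,\hat w_l-\hat w_k]\ge1/\kappa$. The points $\hat w_k$ of the unit circle are therefore at mutual distances at least $1/\kappa$. ∎

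## 3. An upper bound in fixed dimension

THEOREM 3.1. *Let $n\ge2$, $\kappa\ge1$ and $\Lambda=1+n\log_2(2n\kappa)$. Then*

$$
N_n(\kappa)+1\le\Lambda(5n^2\Lambda)^n\,\kappa^{\,2-2^{2-n}}.
$$

Since $\Lambda\le3n\log_2(n\kappa)$, this implies the upper bound in (1).

Fix a run with $N$ executions of Step 3. Give the vectors of $\mathscr A_0$ the *date* $-1$, and give $a_q$ the date $q$. This is unambiguous, since $a_q\notin\mathscr A_q$ by (2).

For each $t$, the vector $-h_t$ is a convex combination of vectors of date less than $t$. By (2), those with positive weight lie in the hyperplane $[\cdot,w_t]=1$. Carathéodory's theorem in that hyperplane gives

$$
w_t=\sum_{b\in Z_t}\lambda_bb,\qquad |Z_t|\le n,\qquad \lambda_b>0,\qquad [b,w_t]=1, \tag{3}
$$

where all members of $Z_t$ have date less than $t$. Fix such a representation for each $t$.

We shall subdivide the run repeatedly, so that each subdivision accounts for one more member of $Z_t$. Counting the members of a basis in rounds is familiar from Clarkson's work on linear programming [4]. Three lemmas are required.

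LEMMA 3.1. *If $-1\le s<t\le N$, then some $b\in Z_t$ of date at least $s$ satisfies*

$$
0\le[b,w_l]-1\le n\,\frac{\tau_l-\tau_t}{\tau_t-\tau_s}\,[b,w_t-w_s]\qquad(t\le l\le N).
$$

PROOF. We have $[w_t,w_t-w_s]\ge(\tau_t-\tau_s)/2$. By (3), some $b\in Z_t$ satisfies

$$
\lambda_b[b,w_t-w_s]\ge\frac{\tau_t-\tau_s}{2n}>0. \tag{4}
$$

Thus $[b,w_s]<1$, and (2) shows that the date of $b$ is at least $s$. For $l\ge t$,

$$
\sum_{b'\in Z_t}\lambda_{b'}([b',w_l]-1)=[w_t,w_l-w_t]\le\frac{\tau_l-\tau_t}{2}.
$$

Every summand is nonnegative. Keep the summand for $b$ and use (4). ∎

The next proof uses the determinant exchange argument for barycentric spanners [2].

LEMMA 3.2. *Suppose that $b_i,d_i\in\mathbb R^n$, $1\le i\le p$, satisfy*

$$
\|b_i\|\le1,\qquad\|d_i\|\le\kappa,\qquad[b_i,d_i]\ge1,\qquad |[b_i,d_j]|\le\frac1{2n}\quad(i<j).
$$

*Then $p\le n\log_2(2n\kappa)$.*

PROOF. Let $E_i$ consist of the $d_j$ with $j>i$, together with the coordinate vectors divided by $2n$. Let $V_i$ be the largest absolute determinant of $n$ members of $E_i$. Then $V_p=(2n)^{-n}$ and $V_0\le\kappa^n$.

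For $i\ge1$, expand $d_i$ in a basis attaining $V_i$. Since $|[b_i,\cdot]|\le1/(2n)$ on $E_i$, one coefficient has absolute value at least $2$. Replacing the corresponding basis vector by $d_i$ gives $V_{i-1}\ge2V_i$. Hence $2^p\le(2n\kappa)^n$. ∎

Below, an *interval* is a set of consecutive indices in $\{0,\dots,N\}$.

LEMMA 3.3. *Let $J$ be an interval. Suppose that for each $t\in J$ a vector $b(t)\in Z_t$ has been chosen with*

$$
0\le[b(t),w_l]-1\le\frac1{2n}\qquad(l\in J,\ l\ge t). \tag{5}
$$

*Then $J$ can be partitioned into at most $\Lambda$ intervals $J'$ such that, for every $t\in J'$, the date of $b(t)$ is less than $\min J'$.*

PROOF. Let $q(t)<t$ be the date of $b(t)$. Put $t_0=\min J$. As long as possible, let $t_i$ be the least $t\in J$ with $q(t)\ge t_{i-1}$. This gives $t_0<\dots<t_p$. The $p+1$ intervals beginning at these indices have the required property.

For $1\le i\le p$, put $b_i=b(t_i)=a_{q(t_i)}$ and $d_i=w_{t_i}-w_{q(t_i)}$. Then $[b_i,d_i]\ge1$ by (2), and $\|d_i\|\le\kappa$ by Proposition 2.1. If $j>i$, both $t_j$ and $q(t_j)$ belong to $J$ and are at least $t_i$. Thus (5) gives $|[b_i,d_j]|\le1/(2n)$. Lemma 3.2 yields $p+1\le\Lambda$. ∎

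PROOF OF THE THEOREM. The *span* of an interval $I$ is $\tau_{\max I}-\tau_{\min I}$. Say that $I$ has *depth* $j$ if, for every $t\in I$, at least $j$ members of $Z_t$ have date less than $\min I$. An interval of depth $n$ is a singleton. Otherwise Lemma 3.1, with $s=\min I$, would supply an $(n+1)$st member of some $Z_t$.

First group the indices $t$ according to the integer part of

$$
\frac{\ln\tau_t}{\ln(1+1/(2n^2))}.
$$

There are at most $1+8n^2\ln\kappa\le5n^2\Lambda$ groups. Apply Lemma 3.1 with $s=-1$. Since $[b,w_t-w_{-1}]=1$, it gives (5) in each group. By Lemma 3.3 we obtain at most $5n^2\Lambda^2$ intervals of depth $1$, each of span at most $\kappa^2$.

Next let $I$ have depth $j$ and span at most $\ell$, where $\ell\ge1$. Put $s=\min I$ and

$$
u_t=\sqrt{\tau_t-\tau_s}\in[1,\sqrt\ell]\qquad(t\in I,\ t>s).
$$

Group these indices according to $\lfloor5n^2u_t\rfloor$. Including the singleton $\{s\}$, there are at most $5n^2\sqrt\ell$ groups. If $s<t\le l$ belong to the same group, then

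$$
\tau_l-\tau_t=(u_l-u_t)(u_l+u_t)\le\frac{2u_t+1/5}{5n^2}\le\frac{u_t}{2n^2}.
$$

In particular, each group has span at most $\sqrt\ell$. Proposition 2.1 gives $[b,w_t-w_s]\le u_t$. So Lemma 3.1 yields (5), with $b(t)$ of date at least $s$.

Apply Lemma 3.3 to each group other than $\{s\}$. The vector $b(t)$ differs from the $j$ members of $Z_t$ with date less than $s$. We have therefore partitioned $I$ into at most $5n^2\Lambda\sqrt\ell$ intervals of span at most $\sqrt\ell$, each of which is a singleton or has depth $j+1$.

Perform this operation $n-1$ times, starting with $\ell=\kappa^2$ and leaving singletons unchanged. All the resulting intervals are singletons. Hence

$$
N+1\le5n^2\Lambda^2(5n^2\Lambda)^{n-1}\kappa^{\,1+\frac12+\dots+2^{2-n}},
$$

which is the asserted bound. ∎

## 4. Lower bounds

THEOREM 4.1. *Let $n\ge2$, $\kappa\ge5$ and $K=\lfloor n/20\rfloor$. Then*

$$
N_n(\kappa)\ge\frac{11^{-n}}{50}\,\kappa^{\,2-(K+1)2^{-K}}.
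$$

*The bound is attained by runs of the kind described in Proposition 2.2.*

We construct tracks from blocks. Each block lies in a hyperplane, and contains a copy of a shorter track. The first lemma controls the passage between these hyperplanes.

LEMMA 4.1. *Let $\delta\ge0$, and let $c_0,c_1,\dots$ be finitely many nonzero vectors such that*

$$
\|c_j\|^2-\|c_i\|^2\ge\max\{(\|c_j-c_i\|+\delta)^2,\ 2\|c_j\|+\delta^2\}\qquad(i<j).
$$

*Put $F_i=\{c_i+x:[x,c_i]=0,\ \|x\|\le\delta\}$. Then, for $i<j$,*

$$
[\hat c_i,w-c_i]\ge0\quad(w\in F_j),\qquad [\hat c_j,c_j-w]\ge1\quad(w\in F_i).
$$

PROOF. If $w\in F_j$, then $\|w\|\ge\|c_j\|$ and $\|w-c_i\|\le\|c_j-c_i\|+\delta$. Hence

$$
2[c_i,w-c_i]=\|w\|^2-\|c_i\|^2-\|w-c_i\|^2\ge0.
$$

If $w\in F_i$, then

$$
2[c_j,c_j-w]\ge\|c_j\|^2-\|w\|^2\ge\|c_j\|^2-\|c_i\|^2-\delta^2\ge2\|c_j\|.\qquad∎
$$

Thus, if block $i$ has its points in $F_i$ and begins with $(\hat c_i,c_i)$, this pair satisfies (a) and (b), provided $\|c_0\|\ge1$. Before the general construction we give an example in which the blocks are arranged along a helix.

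PROPOSITION 4.1. *For every integer $T\ge2$ we have $N_4(160T^5)\ge T^6$.*

PROOF. For $0\le i<T^5$ put

$$
o_i=\Bigl(\cos\frac{2\pi i}T,\sin\frac{2\pi i}T\Bigr),\qquad c_i=(T^3o_i,\ 11T^5+3i),\qquad g_i=(-o_i,1).
$$

For $d=j-i>0$ we have $\|o_j-o_i\|^2\le4\pi d/T$. Consequently

$$
\|c_j-c_i\|+T\le8\sqrt{T^5d},\qquad \|c_j\|^2-\|c_i\|^2\ge66T^5d,\qquad\|c_j\|\le15T^5.
$$

So Lemma 4.1 applies with $\delta=T$.

Write $g_i=\alpha_iv_i+\beta_i\hat c_i$, where $v_i$ is a unit vector orthogonal to $c_i$ and $\alpha_i\ge0$. Then $0\le\beta_i\le1$ and $\alpha_i\ge1$. Let block $i$ consist of $(\hat c_i,c_i)$ followed by the pairs $(g_i,c_i+kv_i)$, $1\le k\le T$. Conditions (a) and (b) hold within each block. Condition (c) holds with sum at most $16T^5$, because

$$
c_i+kv_i=(\|c_i\|-k\beta_i/\alpha_i)\hat c_i+(k/\alpha_i)g_i.
$$

Finally,

$$
[g_i,c_j-c_i]=T^3\Bigl(1-\cos\frac{2\pi d}T\Bigr)+3d\ge3T.
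$$

Indeed, the first term is at least $8T$ unless $T$ divides $d$. Moving $c_i$ and $c_j$ within their blocks changes this inner product by at most $2\sqrt2\,T$. This proves (b) between blocks.

Rescaling by $\sqrt2$ gives a track in $\mathbb R^3$ of length at least $T^6$ and size $32T^5$. Apply Proposition 2.2. ∎

For the general construction, the blocks will be labelled by strings of digits lifted to a paraboloid. Digits in convex position go back to Behrend [3], and their use at successive scales is related to Assouad's embeddings [1]. To keep the dimension linear in the number of stages, different stages must reuse the same coordinates. The following definition makes this possible.

Fix an integer $B\ge2$ and put $D_q=B^{2^q}$ for $q\ge0$. Thus

$$
D_q=D_{q-1}^2,\qquad\sum_{q\ge0}D_q^{-2}\le\tfrac13.
$$

Call a track *$Q$-graded* if its space contains mutually orthogonal $8$-dimensional subspaces $Y_1,\dots,Y_Q$ whose orthogonal projections $P_q$ satisfy

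$$
\|P_qg_k\|\le1/D_q\qquad\text{for all }k,q.
$$

Every track is $0$-graded. Adjoining an orthogonal copy of $\mathbb R^8$ turns a $Q$-graded track into a $(Q+1)$-graded one.

LEMMA 4.2. *Let $Q\ge1$, and suppose that $\mathbb R^m$ contains a $Q$-graded track of length $N$ and size $r$. If $1\le H\le\min\{r,D_Q^4\}$, then $\mathbb R^{m+4}$ contains a $(Q-1)$-graded track of length at least $NH^2/B^8$ and size $10^9rH$.*

PROOF. Let $(g_k,x_k)$ be the given track. Adjoin orthonormal vectors $e_1,\dots,e_4$ to $\mathbb R^m$, and fix an orthonormal basis of each $Y_q$. The blocks are indexed by the integers $0\le i<H^2/B^8$.

*Labels.* Put

$$
L_q=(D_q/B)^8=\prod_{p=1}^qD_{p-1}^8,\qquad L_0=1.
$$

Let the coordinates of $\xi_q(i)\in Y_q$ be the last eight digits of $\lfloor i/L_{q-1}\rfloor$ in base $D_{q-1}$. Since $i<L_Q$, these vectors determine $i$. Each $\xi_q(i)$, and each difference $\xi_q(j)-\xi_q(i)$, has norm at most $3D_{q-1}$. Also,

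$$
\xi_q(i)\ne0\ \Longrightarrow\ i\ge L_{q-1}\ \Longrightarrow\ D_{q-1}^4<H. \tag{6}
$$

With sums over $1\le q\le Q$, define

$$
s_i=\sum_q\|\xi_q(i)\|^2,\qquad y_i=s_ie_1+\sum_qD_q\xi_q(i),\qquad \theta_i=\sum_qD_{q-1}^6\lfloor i/L_{q-1}\rfloor.
$$

Then $0\le\theta_i\le iB^8/3\le H^2$.

For $i<j$, let $q$ be the largest index with $\xi_q(i)\ne\xi_q(j)$. Then $\theta_j-\theta_i\ge D_{q-1}^6\ge1$, and

$$
\|y_j-y_i\|\le\sum_{p\le q}(3D_{p-1}^3+8D_{p-1}^2)\le8D_{q-1}^3\le8\sqrt{\theta_j-\theta_i}. \tag{7}
$$

Since $y_0=0$ and $\theta_0=0$, it follows that $s_i\le\|y_i\|\le8H$.

*The hyperplanes.* Choose $z_i>0$ so that $u_i=y_i+z_ie_2$ satisfies

$$
\|u_i\|^2=128^2H^2+128\,\theta_i.
$$

Then $z_i\ge64H$ and $128H\le\|u_i\|\le129H$. By (7), for $i<j$,

$$
|z_j-z_i|\le\frac{128(\theta_j-\theta_i)+16H\|y_j-y_i\|}{128H}\le2\sqrt{\theta_j-\theta_i}.
$$

Hence $\|u_j-u_i\|\le9\sqrt{\theta_j-\theta_i}$.

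Put $\rho=200r$, $c_i=\rho u_i$ and $\delta=10r$. As $H\le r$, we have

$$
(\|c_j-c_i\|+\delta)^2\le100\rho^2(\theta_j-\theta_i),\qquad 2\|c_j\|+\delta^2\le258\rho H+\rho^2\le128\rho^2.
$$

Both quantities are at most $\|c_j\|^2-\|c_i\|^2=128\rho^2(\theta_j-\theta_i)$. So Lemma 4.1 applies. Moreover, (6) gives

$$
\|P_q\hat c_i\|=D_q\|\xi_q(i)\|/\|u_i\|\le1/D_{q-1}. \tag{8}
$$

*Separation of the blocks.* Put

$$
\nu_i=e_1-2\sum_q\xi_q(i)/D_q,\qquad \Delta_{ij}=\sum_q\|\xi_q(j)-\xi_q(i)\|^2.
$$

Then $\Delta_{ij}\ge1$ for $i\ne j$, and

$$
\|P_q\nu_i\|\le6/D_{q-1},\qquad1\le\|\nu_i\|\le4,\qquad[\nu_i,u_j]=\Delta_{ij}-s_i.
$$

The projection of $\nu_i$ onto $c_i^\perp$ is $\nu_i+\gamma_i\hat c_i$, where $\gamma_i=s_i/\|u_i\|\in[0,1/16]$. Its norm lies between $1/2$ and $4$. Let $v_i$ be the unit vector in its direction. By (8) and Lemma 4.1,

$$
\|P_qv_i\|\le14/D_{q-1},\qquad[v_i,c_j-c_i]\ge\rho\Delta_{ij}/4\quad(i<j). \tag{9}
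$$

The given track is $Q$-graded and the digits are integers. Therefore

$$
|[g_k,c_j-c_i]|\le\rho\sum_q\|\xi_q(j)-\xi_q(i)\|\le\rho\Delta_{ij}. \tag{10}
$$

*The new track.* For $x\in\mathbb R^m$ define

$$
U_ix=x+[x,\hat c_i](e_3-\hat c_i)+[x,v_i](e_4-v_i).
$$

The vectors $\hat c_i,v_i,e_3,e_4$ are orthonormal, and $x$ is orthogonal to the last two. Thus $U_i$ is a linear isometry into $\{c_i,v_i\}^\perp$. Put

$$
\begin{aligned}
g_{ik}&=g_k+[g_k,\hat c_i]e_3+[g_k,v_i]e_4+8v_i\\
&=U_ig_k+[g_k,\hat c_i]\hat c_i+([g_k,v_i]+8)v_i.
\end{aligned}
$$

Then $\|g_{ik}\|\le10$. Let block $i$ consist, in order, of

$$
(\hat c_i,c_i),\qquad(v_i,c_i+9rv_i),\qquad(g_{ik},c_i+9rv_i+U_ix_k)\quad(1\le k\le N),
$$

and list the blocks in order of increasing $i$. All points of block $i$ belong to $F_i$. We verify (a)–(c).

The first pair of each block satisfies (a) and (b) by Lemma 4.1. The other pairs satisfy these conditions within their block, since $9r\ge1$, the range of $U_i$ is orthogonal to $v_i$, and

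$$
[g_{ik},U_ix]=[g_k,x]\qquad(x\in\mathbb R^m).
$$

Let $w\in F_j$ and $w'\in F_i$, where $i<j$. Then $w-w'$ differs from $c_j-c_i$ by a vector of norm at most $20r$. By (9) and (10),

$$
[v_i,w-w']\ge\rho/4-20r\ge0,
$$

$$
[g_{ik},w-w']\ge-\rho\Delta_{ij}+2\rho\Delta_{ij}-200r\ge0.
$$

This proves (b) between blocks.

Condition (c) is clear for the first two points of a block. If $x_l=\sum\lambda_kg_k$ is the representation in the given track, then

$$
c_i+9rv_i+U_ix_l=(\|c_i\|-[x_l,\hat c_i])\hat c_i+\Bigl(9r-[x_l,v_i]-8\sum\lambda_k\Bigr)v_i+\sum\lambda_kg_{ik}.
$$

All coefficients are nonnegative. Each normal with a positive coefficient satisfies the equality required in (c). For all points of the block, the sum of the coefficients is at most $129\rho H+12r\le26000\,rH$.

Finally, by (8) and (9), every new normal $g$ satisfies $\|P_qg\|\le113/D_{q-1}$. Rescale by $113$. The result is a track of size $113^2\cdot26000\,rH\le10^9rH$, which is $(Q-1)$-graded with respect to $Y_2,\dots,Y_Q$. There are at least $H^2/B^8$ blocks, each of length greater than $N$. ∎

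PROOF OF THE THEOREM. Put $X=\kappa/(5\cdot10^{9K})$. If $X<1$, the asserted lower bound is less than $1$, and a track of length and size $1$ suffices. Assume $X\ge1$, and put

$$
X_q=X^{2^{q-K}}\qquad(0\le q\le K).
$$

Let $B$ be the least integer greater than $X_0^{1/8}$. Then

$$
B\ge2,\qquad B^8\le256X_0,\qquad X_{q-1}\le D_q^4\quad(1\le q\le K).
$$

Start with the track $(1,k)$, $1\le k\le\lfloor X_0\rfloor$, in $\mathbb R$. Its size is $X_0$ and its length is at least $X_0/2$.

At stage $q=1,\dots,K$, make the current track $q$-graded by adjoining copies of $\mathbb R^8$. One copy is needed at the first stage and two at each later stage. Apply Lemma 4.2 with $Q=q$ and $H=X_{q-1}$. By induction, the result is a $(q-1)$-graded track in $\mathbb R^{20q-7}$ of size $10^{9q}X_q$. Its length has been multiplied by at least $X_q/(256X_0)$.

The final track lies in dimension at most $n-1$ and has size $\kappa/5$. Its length is at least

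$$
\frac{X_0}2\prod_{q=1}^K\frac{X_q}{256X_0}
=2^{-8K-1}X^{\,2-(K+1)2^{-K}}
\ge\frac{(2^8\,10^{18})^{-K}}{50}\,\kappa^{\,2-(K+1)2^{-K}}.
$$

Since $2^8\,10^{18}<11^{20}$ and $20K\le n$, Proposition 2.2 gives the result. ∎

## 5. Dependence on the dimension and the optimality gap

For fixed $n\ge2$, (1) places the lower and upper limits of $\log N_n(\kappa)/\log\kappa$, as $\kappa\to\infty$, in the interval

$$
\bigl[\,2-(K+1)2^{-K},\ \ 2-2^{2-n}\,\bigr],\qquad K=\lfloor n/20\rfloor.
$$

This is the meaning of the exponent $2-2^{-\Theta(n)}$. Because the constants in (1) are explicit, we may also let the dimension grow with $\kappa$.

COROLLARY 5.1. *Fix $0<\eta<1$. The following hold for all sufficiently large $\kappa$.*

(a) *If $n\ge20\lceil\log_2\log_2\kappa\rceil$, then $N_n(\kappa)\ge\kappa^2/(\log_2\kappa)^{71}$.*

(b) *If $2\le n\le(1-\eta)\log_2\log_2\kappa$, then $N_n(\kappa)\le\kappa^2\,2^{-(\log_2\kappa)^\eta}$.*

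PROOF. For (a), apply Theorem 4.1 in dimension $20K$, where $K=\lceil\log_2\log_2\kappa\rceil$. Since $\kappa^{2^{-K}}\le2$, we obtain

$$
N_n(\kappa)\ge\frac{\kappa^2}{100\,(2\cdot11^{20})^K}.
$$

Now use $2\cdot11^{20}<2^{70.5}$.

In (b), we have $\kappa^{-2^{2-n}}\le2^{-4(\log_2\kappa)^\eta}$. The factor preceding the power of $\kappa$ in Theorem 3.1 is $2^{O((\log\log\kappa)^2)}$, and the assertion follows. ∎

The strict lower subgradient inequality is global on the sublevel set. It therefore allows $\kappa$ to be expressed through the optimality gap.

COROLLARY 5.2. *Let $n\ge2$. Suppose that $f$ attains its minimum at $x^*$, that $f(x^*)<f(x)<+\infty$, and that $\partial_M^-f(x)\ne\emptyset$. If*

$$
\frac{M\|x-x^*\|}{f(x)-f(x^*)}\le\kappa, \tag{11}
$$

*then the number of executions of Step 3 at $x$ satisfies the upper bound in (1). For each $\kappa\ge5$, the lower bound in (1) is attained by a run for a convex polyhedral function satisfying (11).*

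PROOF. Every $v\in\partial_M^-f(x)$ satisfies $[v,x-x^*]\ge f(x)-f(x^*)$. Hence $\|v\|\ge M/\kappa$, and Theorem 3.1 applies. The functions constructed in Proposition 2.2 have $M=1$, $\|x-x^*\|\le1$ and $f(x)-f(x^*)=1/\kappa$. They satisfy (11), so Theorem 4.1 gives the second assertion. ∎
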